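\documentclass[12pt,a4paper]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Reg}{\mathcal{R}}

\title{\scshape On the Price of Limited Lookahead\\ in Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many heuristics for Bayesian multi-armed bandits (MABs) plan as though learning
will end after $m$ more observations. The Knowledge Gradient (KG) policy has
$m=1$ and the Gittins index policy has $m=\infty$. We determine what is lost at
the depths in between. With Gaussian rewards and discount factor $H/(1+H)$, the
Bayes regret of the depth-$m$ index policy is asymptotic, uniformly in $m$, to
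\[
\rho\left\{\frac{\log^2H}{2}+\frac{H}{16\,m\log(e+H/m)}\right\},
\]
where $\rho$ is an explicit function of the priors. The policy is therefore
asymptotically optimal if and only if $m\gg H/(\log^2H\log\log H)$. For every
exponential family we prove a lower bound on the regret of a wide class of
depth-$m$ policies, including exact planning over all arms jointly. For
log-concave families the index policy attains our bound, on compact parameter
sets and for depths up to a power of $H$. We also disprove the conjecture of
Edwards, Fearnhead and Glazebrook that the KG index is index consistent.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In a Bayesian multi-armed bandit (MAB) each action earns a reward and also
informs later decisions. To value that information exactly one must plan to the
end of the horizon. A common economy is to plan as though only the next $m$
observations can be used, take the first action of the plan, and then plan
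again. With $m=1$ this gives the knowledge gradient (KG) policy, developed for
ranking and selection in \cite{gupta,frazier} and brought to MABs by Ryzhov,
Powell and Frazier \cite{ryzhov}. With $m$ large, and applied to one arm at a
time, it is a standard way to compute Gittins indices \cite{gittins}. This paper
asks how much reward a given depth $m$ sacrifices.

Our starting point is the study of Edwards, Fearnhead and Glazebrook
\cite{efg}. They showed that KG can pull an arm which is worse than another for
both earning and learning, and they removed these \emph{dominated actions} in
three variants: NKG, PKG and an index policy, KGI. In their experiments the
variants still deteriorated as the discount factor approached one, which they
attributed to myopia. They also conjectured that, with Gaussian rewards, KGI
never explores when the optimal policy is greedy.

Earlier theory concerns the two extreme depths. For $m=1$ and Gaussian rewards,
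KG settles on a single arm, and this is the best arm with probability tending to
one as discounting vanishes \cite{ryzhov}. Russo and Van Roy \cite{ids} give
other models in which KG never finds the best action. The finite-time analyses
in \cite{wang,li} are for the offline problem. At the other extreme, Lai
\cite{lai} and Chang and Lai \cite{chang} found that the optimal Bayes regret
grows like $\log^2H$, where $H$ is the effective horizon, and Lattimore
\cite{lattimore} and Russo \cite{russo} related the untruncated Gaussian index
to upper confidence bounds. Gutin and Farias \cite{gutin} obtain logarithmic
regret from a different truncation, in which the parameter is revealed when the
lookahead ends. For the usual truncation the elementary error bound is of order
$He^{-m/H}$, which says nothing when $m<H$.

Our main result, Theorem \ref{thm:gauss}, gives the Bayes regret of the
depth-$m$ index policy for Gaussian rewards, with its constant, for all depths
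at once. It locates the depth needed for asymptotic optimality at
$H/(\log^2H\log\log H)$. Behind it is a mechanism common to all exponential
families. A depth-$m$ planner gives up on an arm whose accumulated reward has
fallen behind by more than $m$ further rewards could plausibly recover. If this
amount is $q$, the planner cannot separate arms whose means differ by about
$1/q$. The two best arms are that close with prior probability of order $1/q$,
so the regret is of order $H/q^2$.

Section \ref{sec:model} sets out the model and the policies, and expresses $q$
through the cumulant generating function. Section \ref{sec:lower} proves the
lower bound $H/q^2$. Section \ref{sec:upper} proves matching upper bounds and
works through the standard families. Section \ref{sec:gauss} gives the exact
Gaussian analysis and disproves the conjecture of \cite{efg}. Section
\ref{sec:conclusion} concludes.

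\section{Lookahead policies for exponential family MABs}
\label{sec:model}
\subsection{The model}
We use the model of \cite{efg}, with $k\ge2$ arms.
\begin{enumerate}
\item Given $\theta_a$, the successive rewards $Y_{a,1},Y_{a,2},\ldots$ of arm
$a$ are independent with non-degenerate density
$e^{\theta_ay-\psi(\theta_a)}$ relative to a fixed measure. The interval
$\Theta=\{\psi<\infty\}$ is open. The true mean is $\eta_a=\psi'(\theta_a)$.

\item The $\theta_a$ are independent, with proper prior densities
$g_a(\theta)\propto e^{\Sigma_a\theta-n_a\psi(\theta)}$, where $n_a>0$. A reward
$y$ moves an arm from state $(\Sigma,n)$ to $(\Sigma+y,n+1)$, and its posterior
mean is $\mu=\Sigma/n$. We assume that $E|Y_{a,1}|^p<\infty$ for some
$p\in(1,2]$. This is automatic for Bernoulli, Gaussian, Poisson and Exponential
rewards.

\item Arm $A_t$ is pulled at time $0\le t<T$ and its reward has weight
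$\gamma^t$. Here $0<\gamma\le1$, and $\gamma<1$ if $T=\infty$.
\end{enumerate}
Put $H_t=\sum_{1\le i<T-t}\gamma^i$, $H=H_0$ and $L=\log H$. Thus
$H=\gamma/(1-\gamma)$ if $T=\infty$, and $H=T-1$ if $\gamma=1$. The
\emph{Bayes regret} of a policy is
\[
\Reg=E\sum_{t<T}\gamma^t\bigl(\max_a\eta_a-\eta_{A_t}\bigr).
\]
For $K\subseteq\Theta$, let $\Reg_K\le\Reg$ be the same expectation restricted
to the event that every $\theta_a$ lies in $K$.

All estimates are for $H$ sufficiently large. The positive constants $c,C$ may
change from line to line and may depend on the family, the priors, $k$, $p$ and
$K$. Unless we say otherwise they do not depend on $\gamma$, $T$, the depth or
the policy.

\subsection{The policies}
Let $\mu_a(j)$ be the posterior mean of arm $a$ after $j$ pulls. In a given
state, $\mu_a$ is its current value, $\mu^*=\max_a\mu_a$, and $\mu_a^{+i}$ is
its value after $i$ more pulls. Expectations involving $\mu_a^{+i}$ are
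conditional on the current state. For depth $m$ define
\[
G_a(\lambda)=E(\mu_a^{+m}-\lambda)^+ .
\]
This function is nonincreasing and $1$-Lipschitz. In all the policies below,
ties are broken arbitrarily.

\medskip\noindent
\textbf{Depth-$m$ index} (KGI$(m)$): Pull an arm of largest index
\begin{equation}\label{eq:index}
\nu=\sup_\tau\frac{E\sum_{i<\tau}\gamma^i\mu^{+(i\wedge m)}}
{E\sum_{i<\tau}\gamma^i},
\end{equation}
where $1\le\tau\le T-t$ and the event $\{\tau>i\}$ is determined by the arm's
next $i\wedge m$ rewards. We call $l=\nu-\mu\ge0$ the \emph{learning bonus}. It
is nondecreasing in $m$, because posterior means form a martingale. KGI$(1)$ is
the KGI policy of \cite{efg}. When $T=\infty$, KGI$(\infty)$ is the Gittins
index policy GI, which is optimal \cite{gittins}.

\medskip\noindent
\textbf{Joint lookahead} (LA$(m)$): Solve exactly the $k$-armed problem in which
only the next $m$ rewards may influence decisions, and take the first action of
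the solution.

\medskip\noindent
\textbf{KG, NKG and PKG}: Here $m=1$. With $C_a=\max_{b\ne a}\mu_b$, KG
maximises the score $\mu_a+H_t\omega_a$, where
$\omega_a=G_a(C_a)-(\mu_a-C_a)^+$. It coincides with LA$(1)$. PKG instead uses
$\omega_a=G_a(2\mu_a-C_a)$ for each greedy arm, that is, when $\mu_a=\mu^*$. NKG
maximises the KG score over undominated arms, where an arm is dominated if
another has larger $\mu$ and smaller $n$.

\begin{lemma}\label{lem:index}
The learning bonus satisfies $l\le H_tG(\nu)$. For each finite $1\le i\le m$ it
also satisfies $i\,l\ge(H_t-i)E(\mu^{+i}-\nu)^+$.
\end{lemma}
\begin{proof}
By Eq.~(\ref{eq:index}),
\begin{equation}\label{eq:fair}
\sup_\tau E\sum_{i<\tau}\gamma^i(\mu^{+(i\wedge m)}-\nu)=0 .
\end{equation}
The term $i=0$ is $-l$. By Jensen's inequality each later term has expectation
at most $\gamma^iG(\nu)$, which gives the first claim. For the second we may
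assume $i<H_t$. Insert in Eq.~(\ref{eq:fair}) the rule which pulls $i$ times and
then continues to the end if and only if $\mu^{+i}>\nu$.
\end{proof}

Our lower bound uses just one property of these policies.

\begin{definition}
A policy is \emph{$m$-myopic} if it pulls arm $a$ only when
$\mu_b-\mu_a\le HG_a(\mu_b)$ for all $b\ne a$. It is \emph{weakly $m$-myopic} if
it pulls $a$ only when $\mu_b-\mu_a\le HE(\mu_a^{+m}-\mu_b^{+m})^+$ for all
$b\ne a$. Such policies may be randomised and may depend on time.
\end{definition}

\begin{lemma}\label{lem:myopic}
KGI$(m)$ is $m$-myopic. KG, NKG and PKG are $1$-myopic. LA$(m)$ is weakly
$m$-myopic.
\end{lemma}
\begin{proof}
If KGI$(m)$ pulls $a$ then $\nu_a\ge\nu_b\ge\mu_b$, so
$\mu_b-\mu_a\le l_a\le HG_a(\mu_b)$ by Lemma \ref{lem:index}. If KG, NKG or PKG
pulls a non-greedy arm $a$, comparison with a greedy arm gives
$\mu_a+H_tG_a(\mu^*)\ge\mu^*$, which implies the claim.

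Now take an optimal plan for LA$(m)$ which starts with $a$. Whenever it calls
for $a$, pull $b$ instead, discard the observation, and supply the plan with a
reward from a simulated independent copy of arm $a$. The plan's calls have the
same joint law with the other arms' parameters as before. So the return at step
$i$ changes by $\gamma^iE[\eta_b-\eta_a;\text{ the original plan pulls }a
\text{ at step }i]$. For $i=0$ this is $\mu_b-\mu_a$. For $i\ge1$ the event is
determined by the next $m$ rewards of every arm, so the change is at least
$-\gamma^iE(\mu_a^{+m}-\mu_b^{+m})^+$. The total change cannot be positive.
\end{proof}

\subsection{The reach of a lookahead}
Let $\kappa_\theta(s)=\psi(\theta+s)-\psi(\theta)-s\psi'(\theta)$, which is
infinite if $\theta+s\notin\Theta$. For $s\ge0$ it increases continuously from
$0$ to $\infty$. Fix a reference point $\theta_0\in\Theta$, on which constants
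may also depend.

\begin{definition}
For finite $m$, let $s_\theta>0$ solve $m\kappa_\theta(s_\theta)=L$. The
\emph{reach} is $q=L/s_{\theta_0}$. The \emph{downward reach} $\tilde q$ is
defined in the same way from $\kappa_\theta(-s)$.
\end{definition}

Within a factor of two, $q$ is the Chernoff estimate of the upper $1/H$ quantile
of a centred sum of $m$ rewards. The choice of $\theta_0$ affects only
constants.

\begin{lemma}\label{lem:reach}
We have $c\le q\le C(L+\sqrt{mL})$. On a compact interval $K\subset\Theta$ we
have $cq\le L/s_\theta\le Cq$. The same holds for the downward reach.
\end{lemma}
\begin{proof}
Enlarge $K$ to contain $\theta_0$. Uniformly on $K$,
$\kappa_\theta(s)\ge c\min(s,s^2)$ for $s\ge0$, and $\kappa_\theta(s)\le Cs^2$
for small $s$. These bounds give the first claim.

Choose $\epsilon>0$ so that $(\theta-\epsilon\theta')/(1-\epsilon)$ stays in a
compact subset of $\Theta$ for $\theta,\theta'\in K$. By convexity
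$\psi(\theta+\epsilon s)\le\epsilon\psi(\theta'+s)+C$, so
$\kappa_\theta(\epsilon s)\le\kappa_{\theta'}(s)+C(1+s)$. With the two bounds
above this gives $\kappa_\theta(\epsilon s)\le C\kappa_{\theta'}(s)$ for all
$s\ge0$. By convexity again $\kappa_\theta(\epsilon s/C)\le\kappa_{\theta'}(s)$,
and so $s_\theta\ge\epsilon s_{\theta'}/C$. For $\tilde q$, change the sign of
the rewards.
\end{proof}

\section{Myopic policies and the loss of the best arm}
\label{sec:lower}
Even GI settles on an inferior arm with positive probability \cite{brezzi}. This
section shows how much more costly that event is under limited lookahead. We
first need a Chernoff bound for $G$.

\begin{lemma}\label{lem:chernoff}
Let $\theta$ lie in a compact interval $K\subset\Theta$ and put
$\lambda=\psi'(\theta)$. In any state with $n\ge1$ and $D=n\lambda-\Sigma\ge0$,
\[
G(\lambda)\le Cn^{-1/2}e^{-sD+m\kappa_\theta(s)}\qquad\text{for all }s\ge0 .
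\]
\end{lemma}
\begin{proof}
Write $\kappa=\kappa_\theta$. If $g$ is the posterior density at $\theta$, the
density at $\theta+h$ is $ge^{-Dh-n\kappa(h)}$. This is at least $cg$ for
$-cn^{-1/2}\le h\le0$, so $g\le C\sqrt n$.

Let $S$ be the sum of the next $m$ rewards minus $m\lambda$. Then
$\mu^{+m}>\lambda$ exactly when $S>D$, and hence
\[
G(\lambda)=E[\eta-\lambda;S>D]\le
g\int_{h>0}\kappa'(h)e^{-n\kappa(h)}\,e^{-Dh}P_{\theta+h}(S>D)\,dh .
\]
We have $e^{-Dh}P_{\theta+h}(S>D)\le e^{-sD+m\kappa(s)}$. For $h>s$ this is
immediate. For $h\le s$ it follows from Markov's inequality and
$E_{\theta+h}e^{(s-h)S}=e^{m\kappa(s)-m\kappa(h)}$. Finally
$\int_{h>0}\kappa'e^{-n\kappa}\,dh=1/n$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $K\subset\Theta$ be a compact interval of positive length and let
$m\le cH/L$. Every $m$-myopic policy has
\[
\Reg\ge\Reg_K\ge cH/q^2 .
\]
For weakly $m$-myopic policies the same holds with $\max(q,\tilde q)$ in place
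of $q$. In both cases $\Reg\ge cH/(mL+L^2)$.
\end{theorem}
\begin{proof}
Put $N=\lceil C_0q^2\rceil$ for a large constant $C_0$, using
$\max(q,\tilde q)$ in the weak case. By Lemma \ref{lem:reach} we can make $N$
exceed any given constant by the choice of $C_0$, and then ensure $N\le H/4$ by
the choice of $c$.

\emph{Step 1: a trap.} Let $\lambda=\psi'(\theta)$ with $\theta\in K$. We claim
that the policy does not pull $a$ if arms $a$ and $b$ have each had at least $N$
pulls and
\begin{equation}\label{eq:trap}
\mu_a\le\lambda-N^{-1/2},\qquad\mu_b\ge\lambda+N^{-1/2}.
\end{equation}
Apply Lemma \ref{lem:chernoff} to arm $a$ with $s=s_\theta$. Here
$D\ge\sqrt N$, so $s_\theta D\ge3L$ by Lemma \ref{lem:reach}. Hence
\[
HG_a(\mu_b)\le HG_a(\lambda)\le CN^{-1/2}/H<\mu_b-\mu_a .
\]
In the weak case use $(\mu_a^{+m}-\mu_b^{+m})^+\le
(\mu_a^{+m}-\lambda)^++(\lambda-\mu_b^{+m})^+$, and bound the second term in the
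same way after changing signs.

\emph{Step 2: the best arm is trapped with probability at least $c$.} Fix
$\theta_3,\ldots,\theta_k$ in the lowest quarter of $K$. Take $\theta$ in the
third quarter and $N^{-1/2}\le h\le2N^{-1/2}$. Under $P_0$ let
$\theta_1=\theta_2=\theta$. For $\{a,b\}=\{1,2\}$, under $P_a$ let
$\theta_a=\theta+h$ and $\theta_b=\theta$. Put $\lambda=\psi'(\theta)$,
$X_a(j)=\sum_{i\le j}(Y_{a,i}-\lambda)$ and $V^2=\max(1,4\max_K\psi'')$.

Let $\mathcal G$ be generated by the first $N$ rewards of arms $1$ and $2$, all
rewards of the other arms, and the policy's randomisation. Let $\mathcal F_a$ be
the event that $|X_1(N)|,|X_2(N)|\le V\sqrt N$ and that $a$ is not the first of
the two arms to receive $N$ pulls. This includes the case in which neither does.
Both events belong to $\mathcal G$, and
$P_0(\mathcal F_1\cup\mathcal F_2)\ge1/2$ by Chebyshev's inequality. Choose $a$
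with $P_0(\mathcal F_a)\ge1/4$. The likelihood ratio of $P_a$ to $P_0$ on
$\mathcal G$ is $\exp\{hX_a(N)-N\kappa_\theta(h)\}$, which is at least $c$ on
$\mathcal F_a$. So $P_a(\mathcal F_a)\ge c$.

Under $P_a$ the two events
\begin{gather*}
X_b(j)-X_b(N)\ge-VjN^{-1/2}\quad\text{for all }j\ge N,\\
X_a(2N)-X_a(N)\le-20V\sqrt N
\end{gather*}
are independent of each other and of $\mathcal G$. By the H\'ajek--R\'enyi
inequality the first fails with probability at most
$NV^{-2}\psi''(\theta)\sum_{j>N}j^{-2}\le1/4$. The second concerns a sum with
mean $O(\sqrt N)$ and variance of order $N$, so it has probability at least $c$
by the Berry--Esseen theorem. If both occur together with $\mathcal F_a$ then,
as $N$ is large,
\[
\mu_b(j)\ge\lambda-3VN^{-1/2}\quad(j\ge N),\qquad
\mu_a(2N)\le\lambda-6VN^{-1/2}.
\]
Should $a$ reach $2N$ pulls, $b$ already has $N$. From then on
Eq.~(\ref{eq:trap}) holds at the level $\lambda-4VN^{-1/2}$, and $a$ is never
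pulled again.

\emph{Step 3: integration.} Under $P_a$, arm $a$ is better than every other arm
by at least $cN^{-1/2}$. The regrets under $P_1$ and $P_2$ therefore sum to at
least $cN^{-1/2}(1+H-2N)\ge cHN^{-1/2}$. The prior densities are bounded below
on $K$, and $h$ ranges over an interval of length $N^{-1/2}$. Integrating gives
$\Reg_K\ge cH/N$. The last claim follows from Lemma \ref{lem:reach}.
\end{proof}

In particular, in no exponential family can LA$(m)$ achieve regret of order
$\log^2H$ unless $m\ge cH/\log^3H$.

\section{Policies which attain the lower bound}
\label{sec:upper}
\subsection{The order of the regret}
Call the family \emph{log-concave} if its members have log-concave Lebesgue
densities, or log-concave mass functions on an interval of integers.

\begin{theorem}\label{thm:upper}
Suppose that the family is log-concave. Consider KGI$(m)$ or, with $m=1$, any of
KG, NKG and PKG.
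\begin{enumerate}
\item[(a)] For each compact interval $K\subset\Theta$ of positive length,
$cH/q^2\le\Reg_K\le CH/q^2$ for all $1\le m\le H^c$.
\item[(b)] Suppose that $p=2$ or that the rewards are Exponential. Then for each
fixed $m$, $cH/q^2\le\Reg\le CH/q^2$, where $C$ may depend on $m$.
\end{enumerate}
\end{theorem}

The lower bounds come from Theorem \ref{thm:lower}. We obtain the upper bounds
in three steps. The first shows that when one of these policies pulls a
well-known arm, no other arm offers much prospect of improvement. Put
$Z=\sup_{a,j}|\mu_a(j)|$. Then $|\eta_a|\le Z$, and $EZ^p<\infty$ by Doob's
inequality.

\begin{lemma}\label{lem:pulled}
Suppose that one of these policies pulls $b$ at a time when $H_t\ge2m$. Put
$\Delta=(E|\mu_b^{+m}-\mu_b|^p)^{1/p}$. Then every arm $a$ has
\[
G_a(\mu_b)\le3H^{1/p}\Delta+4mZ/H_t .
\]
\end{lemma}
\begin{proof}
If $0<x\le HG_b(\mu_b+x)$ then $x\le H^{1/p}\Delta$, because
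$(y-x)^+\le|y|^p/x^{p-1}$. By Lemmas \ref{lem:index} and \ref{lem:myopic}, both
$l_b$ and $\mu^*-\mu_b$ are therefore at most $H^{1/p}\Delta$.

Under KGI$(m)$ we have $\nu_a\le\nu_b$, so Lemma \ref{lem:index} gives
\[
G_a(\mu_b)\le l_b+G_a(\nu_a)\le l_b+\frac{2m}{H_t}\,l_a
\le l_b+\frac{2m}{H_t}(l_b+2Z),
\]
which suffices.

For the other policies put $x=\mu^*-\mu_b$. We have $\omega_b\le\Delta$. For
$a\ne b$ we have $\omega_a\ge G_a(\mu^*)-x$, since $\mu_b\le C_a\le\mu^*$.
Comparing scores gives
\begin{equation}\label{eq:score}
G_a(\mu^*)\le x+\Delta+2Z/H_t ,
\end{equation}
and this also holds for $a=b$. Under NKG the comparison covers only undominated
arms. However, for $m=1$, $G(\lambda)$ increases with $\Sigma$, and for
$\lambda\ge\Sigma/n$ it decreases when $\Sigma$ and $n$ are scaled up together.
This is shown in \cite[Section 4]{efg} using the stochastic orderings of
\cite{yu}. So $G(\mu^*)$ is no larger for a dominated arm than for an
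undominated arm which dominates it, and Eq.~(\ref{eq:score}) holds for all arms.
Finally $G_a(\mu_b)\le G_a(\mu^*)+x$.
\end{proof}

The second step reduces the regret to a ruin problem for one arm. Put
$\beta=(1-1/p)/20$. Let $X$ be the centred sum of $m$ rewards with parameter
$\theta$, and define $Q(\theta)$ by $E_\theta(X-Q(\theta))^+=H^{-\beta}$. With
$D_0=n_a\psi'(\theta)-\Sigma_a$, put
\[
I_a(\theta)=E\Bigl[(\eta_a-\psi'(\theta))^+
\min\bigl\{1,e^{-(\theta_a-\theta)(Q(\theta)-D_0)}\bigr\}\Bigr].
\]

\begin{proposition}\label{prop:ruin}
If $m\le H^\beta$ then, for these policies and any interval
$K\subseteq\Theta$,
\[
\Reg_K\le(1+H)\sum_{a\ne b}E[I_a(\theta_b);\theta_b\in K]+CH^{1-c}.
\]
\end{proposition}
\begin{proof}
The updating formula and the von Bahr--Esseen inequality give
\begin{equation}\label{eq:moments}
\|\mu_b(j+m)-\mu_b(j)\|_p\le\frac{Cm}{j+1},\qquad
\|\mu_b(j)-\eta_b\|_p\le C(j+1)^{1/p-1}.
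\end{equation}
Pull $j+1$ of an arm has weight at most $\gamma^j$. Also
$\sum_{j<T}\gamma^jf(j)\le\sum_{j\le H+1}f(j)$ for decreasing $f\ge0$. Summing
Lemma \ref{lem:pulled} arm by arm, and using the Lipschitz property of $G_a$, we
obtain
\[
E\sum_{t:\,H_t\ge\sqrt H}\gamma^t\max_aG_a(\eta_{A_t})
\le CmH^{1/p}L+Cm\sqrt H\le CH^{1-18\beta}.
\]
Put $\epsilon=H^{-5\beta}$. Call $t$ bad if $H_t<\sqrt H$ or
$\max_aG_a(\eta_{A_t})>\epsilon$. Times of the first kind have total weight at
most $1+\sqrt H$. So the total weight $W\le1+H$ of bad times has
$EW\le CH^{1-13\beta}$. By H\"older's inequality these times contribute at most
$2E(ZW)\le CH^{1-c}$ to the regret.

Write $G_{a,j}$ for $G_a$ after $j$ pulls of $a$. The remaining times contribute
at most
\[
(1+H)\sum_{a\ne b}E\bigl[(\eta_a-\eta_b)^+;\ \theta_b\in K,\
G_{a,j}(\eta_b)\le\epsilon\text{ for some }j\bigr].
\]
Fix $a$ and $b$, suppose that $h=\theta_a-\theta_b>0$, and put
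$J=\lceil H^\beta\rceil$.

If $G_{a,j}(\eta_b)\le\epsilon$ for some $j\ge J$, then
$\mu_a(j)-\eta_b\le\epsilon$. Hence
$\eta_a-\eta_b\le\epsilon+\sup_{j\ge J}|\eta_a-\mu_a(j)|$. The right side has
expectation at most $CH^{-c}$, by Eq.~(\ref{eq:moments}) and Doob's inequality.

For $j<J$, let $U_j$ be the mass which the posterior after $j$ pulls places
above the true value $\theta_a$. Each $U_j$ is uniform on $[0,1]$. So the event
that $U_j<J^{-2}$ for some $j<J$ has probability at most $1/J$, and contributes
at most $CH^{-c}$ to the expectation. Outside it, put
$D_j=(n_a+j)(\eta_b-\mu_a(j))$. As rewards increase stochastically with the
parameter,
\[
G_{a,j}(\eta_b)\ge\frac{E_{\theta_b}(X-D_j)^+}{J^2(n_a+J+m)} .
\]
Thus $G_{a,j}(\eta_b)\le\epsilon$ forces $D_j\ge Q(\theta_b)$. Given the
parameters, $e^{hD_j}$ is a supermartingale, because
$E_{\theta_a}e^{h(\eta_b-Y)}=e^{-\kappa_{\theta_b}(h)}\le1$. So $D_j$ ever
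reaches $Q(\theta_b)$ with probability at most $e^{-h(Q(\theta_b)-D_0)}$.
\end{proof}

The third step, which compares $Q$ with the reach, is where log-concavity is
used.

\begin{lemma}\label{lem:logconcave}
In a log-concave family, for all $\theta\in\Theta$, $m\ge1$ and $h\ge0$,
\[
Q(\theta)\ge\frac{\beta L}{4s_\theta}-2,\qquad
\min\{1,\kappa_\theta(h)\}\le C(1+\psi''(\theta))h^2 .
\]
\end{lemma}
\begin{proof}
Log-concavity is preserved by convolution and passes to survival functions. So
$-\log P(X\ge x)$ is convex, after linear interpolation between lattice points
in the discrete case. Its generalised inverse $\chi$ is concave and
nondecreasing, and we can arrange that $X\le\chi(\mathcal E)\le X+1$ with
$\mathcal E$ standard exponential. By Jensen's inequality $\chi(1)\ge0$. For
$u\ge2$, concavity then gives
\begin{equation}\label{eq:hazard}
X\le\chi(u)\Bigl(1+\frac{\mathcal E}{u-1}\Bigr),\qquad
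P(X\ge\chi(u)-1)\ge e^{-u}.
\end{equation}
In particular $\chi(u)>0$.

Take $u=\beta L$ and $s=(u-1)/(2\chi(u))$. Then $Ee^{sX}\le2e^{(u-1)/2}\le H$,
so $s\le s_\theta$ and $\chi(u)\ge u/(4s_\theta)$. The second part of
Eq.~(\ref{eq:hazard}) gives $Q(\theta)\ge\chi(u)-2$. This proves the first
claim.

Next take $m=1$, $u=2$ and $\sigma^2=\psi''(\theta)$. Chebyshev's inequality
gives $\chi(2)\le1+e\sigma$, so $X\le3(1+\sigma)(1+\mathcal E)$. For
$h\le1/(6+6\sigma)$, Taylor's theorem now gives
$Ee^{hX}\le1+C(1+\sigma)^2h^2$. For larger $h$ the second claim is immediate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $\Reg\le2(1+H)EZ$, we may assume that $q$ exceeds a large constant. By
Lemma \ref{lem:reach}, the term $CH^{1-c}$ in Proposition \ref{prop:ruin} is
$O(H/q^2)$ when $m$ is at most a small power of $H$.

Recall that $g_a(\theta+h)=g_a(\theta)e^{-D_0h-n_a\kappa_\theta(h)}$. If
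$Q=Q(\theta)>0$, integration by parts and Lemma \ref{lem:logconcave} give
\begin{align}
I_a(\theta)&\le g_a(\theta)\int_{h>0}\kappa_\theta'(h)
e^{-n_a\kappa_\theta(h)-Qh}\,dh\notag\\
&=\frac{g_a(\theta)}{n_a}\int_0^\infty Qe^{-Qh}
\bigl(1-e^{-n_a\kappa_\theta(h)}\bigr)dh
\le\frac{Cg_a(\theta)(1+\psi''(\theta))}{Q^2}.\label{eq:I}
\end{align}
On a compact interval $Q(\theta)\ge cq$, by Lemmas \ref{lem:reach} and
\ref{lem:logconcave}. This proves (a).

For (b) we show that $EI_a(\theta_b)=O(q^{-2})$. The priors are log-concave, so
their densities are bounded and decay exponentially. As $m$ is fixed,
$s_{\theta_0}\ge c$.

First let $\theta=\theta_0-d$ with $d\ge0$. Since $\psi'$ increases,
$\kappa_\theta(d+s)\ge\kappa_{\theta_0}(s)$, and so $s_\theta\le s_{\theta_0}+d$.
Hence $Q(\theta)\ge cq/(1+d)$ for $d\le\sqrt q$. Now $g_a(\theta)(1+d)^2$ is
bounded, and $E[\psi''(\theta_b);\theta_b\le\theta_0]$ is finite under either
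hypothesis. By Eq.~(\ref{eq:I}) this range contributes $O(q^{-2})$. The range
$d>\sqrt q$ has prior probability at most $Ce^{-c\sqrt q}$, and is negligible by
H\"older's inequality.

Now let $\theta\ge\theta_0$ and suppose $p=2$. Stochastic monotonicity gives
$Q(\theta)\ge Q(\theta_0)-m\{\psi'(\theta)-\psi'(\theta_0)\}$. So
$Q(\theta_b)\ge cq$, and Eq.~(\ref{eq:I}) applies with
$E\psi''(\theta_b)<\infty$, except on an event of probability $O(q^{-2})$. On
that event we use $I_a(\theta_b)\le E(\eta_a-\psi'(\theta_0))^+$. For
Exponential rewards, $\Theta=(-\infty,0)$, $\psi''(\theta)=\theta^{-2}$ and
$s_\theta<|\theta|$. Then $Q(\theta)\ge cL/|\theta|$, and Eq.~(\ref{eq:I}) gives
$I_a(\theta)\le C/L^2\le C/q^2$.
\end{proof}

\subsection{Examples}
Solving $m\kappa_{\theta_0}(s)=L$ gives the following orders of magnitude. In
all four families $\tilde q\le Cq$, so the last two columns are lower bounds for
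LA$(m)$ as well.
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lccc}
\hline
Rewards & $s_{\theta_0}$ & $H/q^2$ & $H/q^2$ for fixed $m$\\
\hline
Bernoulli & $L/m+\sqrt{L/m}$ & $\dfrac{H}{m\min(m,L)}$ & $H$\\
Gaussian & $\sqrt{L/m}$ & $\dfrac{H}{mL}$ & $\dfrac HL$\\
Poisson & $\log(1+\sqrt{L/m})$ & $\dfrac{H\log^2(1+\sqrt{L/m})}{L^2}$ &
$\dfrac{H\log^2L}{L^2}$\\
Exponential & $\min(1,\sqrt{L/m})$ & $\dfrac{H}{L\max(m,L)}$ &
$\dfrac H{L^2}$\\[1ex]
\hline
\end{tabular}
\end{center}
Up to depth $\log H$, the value of planning depends strongly on the family. It
divides the Bernoulli regret by $m^2$ and leaves the order of the Exponential
regret unchanged. Beyond that depth all four rates equal $H/(m\log H)$.

By Eq.~(\ref{eq:moments}), sampling each arm $\lceil\sqrt H\rceil$ times and
then committing to the greedy arm has regret $O(H^{1-c})$. So the last column is
also the order of the reward lost relative to an optimal policy.

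\section{The Gaussian MAB}
\label{sec:gauss}
In this section rewards are $N(\theta_a,1)$, priors are $N(\Sigma_a/n_a,1/n_a)$
and $T=\infty$. Put $\theta^*=\max_a\theta_a$, $\theta^b=\max_{a\ne b}\theta_a$
and
\[
\rho=\sum_bE\,g_b(\theta^b).
\]
This is the prior density at zero of the gap between the two best arms.

\begin{theorem}\label{thm:gauss}
As $\gamma\to1$, uniformly over $m\in\{1,2,\ldots,\infty\}$, the Bayes regret of
KGI$(m)$ is
\[
\Reg=(1+o(1))\,\rho\left\{\frac{\log^2H}{2}+
\frac{H}{16\,m\log(e+H/m)}\right\}.
\]
\end{theorem}

The case $m=\infty$ recovers the optimal rate of \cite{lai,chang}. Dividing by
it gives the critical depth.

\begin{corollary}\label{cor:depth}
If $m\log^2H\log\log H/H\to x\in[0,\infty]$, then the ratio of the Bayes regret
of KGI$(m)$ to the optimal Bayes regret tends to $1+1/(16x)$, whatever the
priors and the number of arms.
\end{corollary}

We prove Theorem \ref{thm:gauss} by bounding the learning bonus, identifying the
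arm on which the policy settles, and then accounting for the pulls of the other
arms. Throughout, $m$ may vary arbitrarily with $H$.

\subsection{Bounds on the learning bonus}
The index is $\mu+l(n)$, where the bonus does not depend on $\mu$. The change
$\mu^{+i}-\mu$ is Gaussian with variance $\sigma_i^2=i/\{n(n+i)\}$. Let
$\bar\Phi$ be the standard Gaussian tail, put $\Psi(z)=\int_z^\infty\bar\Phi$,
and let $z(h)$ be the root of $z=h\Psi(z)$. Since $\Psi(z)$ is of order
$z^{-2}e^{-z^2/2}$ for large $z$,
\begin{equation}\label{eq:z}
z(h)^2\sim2\log h,\qquad z(h)^{-3}e^{-z(h)^2/2}\le C/h\qquad(h\to\infty).
\end{equation}
Part (b) of the next lemma uses a fixed batch, as in \cite{russo}. Lattimore
\cite{lattimore} gives bounds of a precision similar to (a) and (c) for the
untruncated finite-horizon index.

\begin{lemma}\label{lem:bonus}
\begin{enumerate}
\item[(a)] Let $d\in\{m,n\}$ be finite and put $\ell=\log(e+H/d)$. Then
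\[
n\,l(n)\le(1+1/\ell)\sqrt{2d(\ell+\log\ell)} .
\]
\item[(b)] If $1\le i\le\min(m,H/2)$ then $l(n)\ge\sigma_i\,z(H/(2i))$.
\item[(c)] If also $1\le i'<i$ and $i\,\bar\Phi(n\,l(n)\sigma_{i'})\le i'$, then
$l(n)\ge\sigma_i\,z(H/(8i'))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The process $X_i=n(\mu^{+(i\wedge m)}-\mu)$ has independent centred Gaussian
increments, and $X_i$ has variance $u_i\le\min(i,d)$. Take $x\ge\sqrt{2d}$ and
$s=x/d$. As $e^{-s^2u_i/2}\cosh(sX_i)$ is a positive martingale, any finite
stopping time $\tau'$ satisfies
\[
E\cosh(sX_{\tau'})-1\le e^{s^2d/2}E\bigl(1-e^{-s^2u_{\tau'}/2}\bigr)
\le\tfrac12s^2e^{s^2d/2}E\tau' .
\]
Since $sx\ge2$, we have $(y-x)^+\le(2/s)e^{-sx}(\cosh sy-1)$ for all $y$. Hence
\[
E(X_{\tau'}-x)^+\le(x/d)e^{-x^2/(2d)}E\tau' .
\]
Given $\tau$ as in Eq.~(\ref{eq:index}), put $\Gamma=E\sum_{i<\tau}\gamma^i$. Let
$N$ be independent with $P(N=i)=(1-\gamma)\gamma^i$, and take
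$\tau'=\tau\wedge N$. Then $E\tau'=\gamma\Gamma$, and
\[
E\sum_{i<\tau}\gamma^iX_i\le x\Gamma+(1+H)E(X_{\tau'}-x)^+
\le x\Gamma\Bigl(1+\frac Hde^{-x^2/(2d)}\Bigr).
\]
Now choose $x^2=2d(\ell+\log\ell)$.

(b) Write $l=l(n)$. Lemma \ref{lem:index} gives
$i\,l\ge(H/2)\sigma_i\Psi(l/\sigma_i)$, which is the claim.

(c) Consider the following rule. Pull $i'$ times, and stop unless
$\mu^{+i'}-\mu>l\sigma_{i'}^2/\sigma_i^2$. Otherwise go on to $i$ pulls, and then
continue for ever if and only if $\mu^{+i}-\mu>l$. The first test is passed with
probability at most $\bar\Phi(nl\sigma_{i'})$, as $\sigma_i^2\le1/n$. Given any
value of $\mu^{+i}-\mu$ above $l$, it is passed with probability at least $1/2$,
because the conditional mean of $\mu^{+i'}-\mu$ then exceeds the threshold. Once
it is passed, each further pull has expected net reward at least $-l$. So
Eq.~(\ref{eq:fair}) gives $0\ge-2i'l+(H/4)\sigma_i\Psi(l/\sigma_i)$.
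\end{proof}

\subsection{The arm on which the policy settles}
Put $v_j=1/(n_a+j)$. The increments of $\mu_a(j)$ are independent and Gaussian
with variances $v_j-v_{j+1}$. So there are independent Brownian motions $B_a$
with $\theta_a-\mu_a(j)=B_a(v_j)$. Let $\nu_a(j)$ be the index after $j$ pulls.
As in Weber's proof of the index theorem \cite{weber}, the important quantity is
the lowest value of the index. Put
\[
M_a=\inf_j\nu_a(j),\qquad\xi_a=\theta_a-M_a=\sup_j\{B_a(v_j)-l(1/v_j)\}.
\]

\begin{lemma}\label{lem:winner}
Almost surely one arm $w$ is pulled at all but finitely many times, and
$M_w=\max_aM_a$. If $b\ne w$ is pulled more than $j$ times, then
$\inf_{i\ge j}\nu_b(i)\le M_w\le\nu_b(j)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:bonus}(a), $l(n)=O(n^{-1/2})$. The law of the iterated
logarithm then gives $\xi_a>0$. As $\nu_a(j)\to\theta_a$, the infimum $M_a$ is
attained, and almost surely at just one $j$. Let $w$ be the first arm to be
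pulled while at its infimum. There is such an arm, since some arm is pulled
infinitely often. At that time every other index is at most $M_w$. Afterwards
the index of $w$ exceeds $M_w$, so no other arm is pulled again. Every pull of
another arm was made at an index no smaller than that of $w$, and hence no
smaller than $M_w$.
\end{proof}

In the next two lemmas we assume $m\le H/L^2$ and write
\[
\Lambda=\log(H/m),\qquad r=\sqrt{2m\Lambda},\qquad n^\circ=m\sqrt\Lambda,
\]
all of which tend to infinity. Put
$\zeta_a=r\sup_{v\le1/n^\circ}\{B_a(v)-rv\}$.

\begin{lemma}\label{lem:under}
If $m\le H/L^2$ then $E(r\xi_a-\zeta_a)^2\to0$. The variable $\zeta_a$ converges
in law to an exponential variable of rate $2$, and is stochastically smaller
than it.
\end{lemma}
\begin{proof}
Drop the subscript $a$. The process $\tilde B(t)=rB(t/r^2)$ is a Brownian
motion, and $\zeta=\sup_{t\le2\sqrt\Lambda}\{\tilde B(t)-t\}$. This proves the
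second sentence.

Write $\xi=\max(\xi',\xi'')$. Here $\xi'$ is the supremum over precisions
$n=1/v_j\ge n^\circ$, and $\xi''$ is the positive part of the supremum over the
rest. Lemma \ref{lem:bonus}(a) and (b), with $d=i=m$, give $nl(n)=(1+o(1))r$
uniformly for $n\ge n^\circ$. So $r\xi'$ is the supremum of
$\tilde B(t)-(1+o(1))t$ over the points $t=r^2v_j\le2\sqrt\Lambda$, whose mesh
tends to zero on bounded intervals. Hence $r\xi'-\zeta\to0$ in probability. Both
variables lie between $0$ and $\sup_t\{\tilde B(t)-t/2\}$, so the convergence
holds in mean square.

It remains to show that $E(\xi'')^2=o(r^{-2})$. We divide the precisions into
blocks. Suppose that all precisions in a block are at least $n$, and that
$l\ge y/\sqrt n$ throughout it, where $y\ge1$. By the reflection principle the
block contributes at most
\begin{equation}\label{eq:block}
E\Bigl[\Bigl(\sup_{v\le1/n}B(v)-y/\sqrt n\Bigr)^+\Bigr]^2
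\le Cn^{-1}y^{-3}e^{-y^2/2}.
\end{equation}

For $m/\Lambda^2\le n<n^\circ$, Lemma \ref{lem:bonus}(b) with $i=m$ gives
$nl(n)^2\ge\sqrt\Lambda$. With dyadic blocks this range contributes at most
$C\Lambda^2m^{-1}e^{-\sqrt\Lambda/4}=o(r^{-2})$.

For $n<m/\Lambda^2$ put $u=\log(H/n)\ge\Lambda$, $i=\lceil nu\rceil$ and
$i'=\lceil n/\sqrt u\rceil$. Then $i'<i\le m$. Lemma \ref{lem:bonus}(b) gives
$nl(n)^2\ge3u/2$, and so $(nl(n)\sigma_{i'})^2\ge\sqrt u$. Since
$2nu\,e^{-\sqrt u/2}\le i'$, part (c) applies and yields
\[
nl(n)^2\ge\frac u{1+u}\,z\bigl(H/(8i')\bigr)^2 .
\]
Here $z(H/(8i'))^2\sim2u$. Use blocks $[n,n(1+1/u)]$, each starting at the first
precision in this range not yet covered. Across a block $i'$ at most doubles, so
we may take $y^2=z(H/(16i'))^2-C$ in Eq.~(\ref{eq:block}). By
Eq.~(\ref{eq:z}) the block contributes at most
\[
\frac{Ci'}{nH}\le\frac CH\Bigl(\frac1{\sqrt u}+\frac1n\Bigr).
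\]
There are $O(L)$ dyadic intervals, each meeting $O(u)$ blocks, and $u=O(L)$. The
blocks start at distinct precisions, so their values of $1/n$ sum to $O(L)$. The
total is therefore $O(L^{3/2}/H)$. This is $o(r^{-2})$, because
$r^2\le4HL^{-2}\log L$.
\end{proof}

\begin{lemma}\label{lem:terminal}
If $m\le H/L^2$ then $r^2E(\theta^*-\theta_w)\to\rho/8$.
\end{lemma}
\begin{proof}
Fix $a\ne b$ and put $\delta=r(\theta_a-\theta_b)$. We show that
\begin{equation}\label{eq:pair}
rE[\delta;\ \theta_a=\theta^*,\ w=b]\to\frac{\rho_{ab}}8,\qquad
\rho_{ab}=\int g_a(y)g_b(y)\prod_{i\ne a,b}P(\theta_i<y)\,dy .
\end{equation}
This suffices, since $\sum_{a\ne b}\rho_{ab}=\rho$.

On the event in question $0\le\delta\le r(\xi_a-\xi_b)\le r\xi_a$. Integrating
over $\theta_b$ with arm $a$ held fixed shows that the part with $\delta>x$
contributes at most $CE[(r\xi_a)^2;r\xi_a>x]$. By Lemma \ref{lem:under} its
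limit superior tends to zero as $x\to\infty$. So we fix $x$ and restrict to
$0<\delta\le x$.

Now any event of vanishing probability which concerns only one of the two arms
contributes $o(1)$, as we see by integrating over the other arm's parameter. So,
for fixed $\epsilon>0$, we may assume that $|r\xi_a-\zeta_a|<\epsilon$,
$|r\xi_b-\zeta_b|<\epsilon$ and $\xi_b<r^{-1/2}$. We may also assume that no
third parameter lies in $[\theta_b-r^{-1/2},\theta_b+x/r]$, at a cost
$O(r^{-1/2})$. Then $a$ is best exactly when all third parameters are below
$\theta_b$, and in that case $w\in\{a,b\}$. Moreover $w=b$ if
$\delta<\zeta_a-\zeta_b-2\epsilon$, and only if
$\delta<\zeta_a-\zeta_b+2\epsilon$.

Condition on all the Brownian paths up to $v=1/n^\circ$. This fixes $\zeta_a$
and $\zeta_b$. The $\theta_i$ remain independent and Gaussian, with means
$\mu_i(0)+B_i(1/n^\circ)$ and variances $1/n_i-1/n^\circ$. Their densities are
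uniformly bounded and converge in probability to the priors. So, uniformly for
$0\le y\le x$, the conditional value of
\[
rE[\delta;\ 0<\delta<y,\ \theta_i<\theta_b\text{ for all }i\ne a,b]
\]
is bounded and converges in probability to $\rho_{ab}y^2/2$. Let
$\epsilon\to0$ and then $x\to\infty$. The limit in Eq.~(\ref{eq:pair}) is
$\rho_{ab}/2$ times $E[\{(\zeta-\zeta')^+\}^2]$, for independent exponential
variables $\zeta,\zeta'$ of rate $2$. This expectation is $1/4$.
\end{proof}

\subsection{The total regret}
\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Let $F$ be the expression in braces, so that $L^2/2\le F=o(H)$. We first claim
that, for all $m$,
\begin{equation}\label{eq:settle}
HE\xi_a^2=O(F),\qquad(1+H)E(\theta^*-\theta_w)=\rho(F-L^2/2)+o(F).
\end{equation}
For $m\le H/L^2$ this follows from Lemmas \ref{lem:under} and
\ref{lem:terminal}. For larger $m$, $\xi_a$ is no greater than at depth
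$\lfloor H/L^2\rfloor$, so $HE\xi_a^2=O(L^2/\log L)$. As in the last proof,
$E(\theta^*-\theta_w)\le C\sum_aE\xi_a^2$. Since also $F-L^2/2=o(L^2)$ in this
range, the claim follows.

Next we bound $S^\pm=E\sum_t\gamma^t(\theta_w-\theta_{A_t})^\pm$. Consider pull
$j+1$ of an arm $b\ne w$, which has weight at most $\gamma^j$. The terms with
$j=0$ contribute $O(1)$. For $j\ge1$, with $v_j=1/(n_b+j)$, put
\begin{gather*}
M^b=\max_{a\ne b}M_a,\qquad\xi^b=\max_{a\ne b}\xi_a,\\
B_j^*=\sup_{v\le v_j}|B_b(v)|,\qquad e_j=l(n_b+j)+B_j^* .
\end{gather*}
If this pull takes place then, by Lemma \ref{lem:winner},
\begin{equation}\label{eq:window}
-B_j^*\le M^b-\theta_b\le e_j,\qquad0\le\theta_w-M^b\le\xi^b .
\end{equation}
Condition on the other arms and on $B_b$ up to $v_j$. Then $\theta_b$ is
Gaussian, with a density which is uniformly bounded and lies within
$C(B_j^*+v_j)$ of $g_b$. Also $0\le\theta^b-M^b\le\xi^b$. So on the window in
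Eq.~(\ref{eq:window}) the density is at most $g_b(\theta^b)+C(\xi^b+e_j+v_j)$.
Integrating over the window, the pull contributes at most
$C\gamma^jE(B_j^*)^2\le C\gamma^j/j$ to $S^-$, and at most
\[
\gamma^jE\Bigl[\tfrac12e_j^2\bigl\{g_b(\theta^b)+C(\xi^b+e_j+v_j)\bigr\}
+C\xi^be_j\Bigr]
\]
to $S^+$. Now use Lemma \ref{lem:bonus}(a) with $d=n$, together with
$\sum_{j\le H}2j^{-1}\log(H/j)\sim L^2$. Summing over $j\ge1$ gives
\begin{gather*}
\sum_j\gamma^jEe_j^2\le(1+o(1))L^2,\qquad\sum_j\gamma^jEe_j=O(\sqrt H),\\
\sum_jE(e_j^3+e_j^2v_j)=O(L^{3/2}).
\end{gather*}
The variable $e_j$ is independent of $(\theta^b,\xi^b)$, and
$E\xi^b=O(\sqrt{F/H})=o(1)$. Hence
\[
S^+\le\rho L^2/2+o(F),\qquad S^-=O(L).
\]
Since $\Reg\le(1+H)E(\theta^*-\theta_w)+S^+$, Eq.~(\ref{eq:settle}) gives
$\Reg\le(\rho+o(1))F$.

For the reverse inequality we use Theorem 3 of Lai \cite{lai}. For the present
model it states that the minimum, over all policies, of the undiscounted Bayes
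regret in $N$ periods is $(\rho/2+o(1))\log^2N$. Take $N=\lfloor H/L\rfloor$, so
that $\gamma^N\to1$. Splitting the regret at time $N$ gives
\[
\Reg\ge\gamma^N\bigl\{(\rho/2+o(1))\log^2N+(1+H)E(\theta^*-\theta_w)\bigr\}-S^-.
\]
By Eq.~(\ref{eq:settle}) the right side is $(\rho+o(1))F$.
\end{proof}

\subsection{Index consistency}
Write $l_m$ for the bonus at depth $m$. In \cite{efg} two-armed policies are
compared through the \emph{relative learning bonus}, which for KGI$(m)$ is
$R_m(n_1,n_2)=l_m(n_1)-l_m(n_2)$. A policy \emph{over-explores} if it pulls a
non-greedy arm when GI is greedy. It is \emph{index consistent} if it stays with
an arm for as long as that arm's Gittins index exceeds its value at the start of
the run.

The conjecture in \cite[Section 6]{efg} is that
$0\le R_1(n_1,n_2)\le R_\infty(n_1,n_2)$ whenever $n_1<n_2$, so that KGI never
over-explores and is index consistent. Our results so far concern too little
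exploration, and might seem to support this. In fact it fails, and no finite
depth repairs it.

\begin{theorem}\label{thm:conj}
Fix a finite $m\ge1$. For all $\gamma$ sufficiently close to one,
$R_m(1,2)>R_\infty(1,2)$, and KGI$(m)$ over-explores and is not index
consistent.
\end{theorem}
\begin{proof}
Lemma \ref{lem:index} gives $l_m(n)\le\sigma_mz(H)$, including for $m=\infty$
with $\sigma_\infty=n^{-1/2}$. Combining this with Lemma \ref{lem:bonus}(b) for
fixed $i\le m$ shows that $l_m(n)/\sqrt{2L}\to\sigma_m$. (For $m=\infty$ a
sharper statement is in \cite{russo}.) Therefore
\[
\frac{R_m(1,2)-R_\infty(1,2)}{\sqrt{2L}}\to f(2)-f(1),\qquad
f(n)=\frac1{\sqrt n}-\sqrt{\frac m{n(n+m)}} .
\]
With $u=\sqrt{1+n/m}$ we have $mf^2=(u-1)/\{u^2(u+1)\}$. This increases exactly
while $u^2<u+1$, that is, while $n<\varphi m$, where $\varphi=(1+\sqrt5)/2$. So
$f(2)>f(1)$ if $m\ge2$. For $m=1$,
\[
f(2)=\frac1{\sqrt2}-\frac1{\sqrt6}>0.298>0.293>1-\frac1{\sqrt2}=f(1).
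\]
This proves the inequality. Also $R_\infty(1,2)>0$ for $\gamma$ near one.

The rest follows the argument which \cite{efg} applies to KG. Give arm $1$ mean
$0$ and precision $1$. Give arm $2$ precision $2$ and a mean with
$R_\infty(1,2)<\mu_2<R_m(1,2)$. Then GI pulls the greedy arm $2$, while KGI$(m)$
pulls arm $1$. With positive probability the reward $y$ satisfies
$R_\infty(1,2)<y/2<\mu_2$. The Gittins index of arm $1$ has then risen. But the
arms now have equal precision and arm $2$ has the larger mean, so KGI$(m)$
switches.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
The cost of limited lookahead is governed by its reach, the largest shortfall
which the next $m$ rewards could plausibly recover. This separates the two
weaknesses of KG observed in \cite{efg}. Dominated actions arise when rewards
are bounded below, but removing them leaves the order of the regret unchanged.
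That order is set by the upper tail of the rewards and by the depth. For
Gaussian rewards a vanishing fraction of the horizon is deep enough for
asymptotic optimality, but no power $H^{1-\epsilon}$ is. Inexpensive policies
for long horizons must therefore place some value on what can be learnt after
the lookahead ends, as the optimistic indices of \cite{gutin} do.

Our results are asymptotic and do not rank policies at moderate horizons. For
LA$(m)$ with $m\ge2$ we have proved only a lower bound, and it would be
interesting to know whether joint planning improves on the constant $1/16$. The
proof of Theorem \ref{thm:conj} also leaves open whether the inequality
conjectured in \cite{efg} holds for every $\gamma$ once $n_1\ge\varphi$.

\end{document}
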